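# HALF-INTEGRALITY AND CAPACITY SCALING FOR FREE MULTIFLOWS WITH NONADDITIVE COSTS

Claude

*Autonomous unpublished manuscript*

Consider an undirected graph with terminals and integer node capacities, in which each walk between terminals has a nonnegative integer or infinite cost. The cost need not be a sum over edges. We assume that it is independent of direction, is never reduced by stepping along an edge and straight back, and is infinite for a walk that merely retraces itself. The problem is to find a multiflow maximizing a given multiple of its value minus its cost. For additive costs on paths between distinct terminals, a half-integer optimal solution is known to exist.

We determine exactly which costs share this property. If the cost satisfies the *four-point condition* at every nonterminal node, there is a half-integer optimal solution. Such a solution, and also a best integer one, can then be found in polynomial time from a value oracle, given one finite-cost walk through each nonterminal node. If the condition fails anywhere, then networks that map into the given graph, with edge costs added, require unbounded denominators, and the integer problem on them is NP-hard.

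## 1. Introduction

Graphs are finite, undirected and loopless, and may have parallel edges. A graph $G$ has node set $VG$ and edge set $EG$, of sizes $n$ and $m$. A set $T\subseteq VG$ of *terminals* is fixed. The other nodes are called *inner*, as are the edges joining two of them.

A *$T$-walk* is a walk of positive length whose ends, possibly equal, are terminals and whose other nodes are inner. A *ray* at an inner node $v$ is a walk from a terminal to $v$ whose other nodes are inner. If $\alpha$ is a ray at $v$ and $e$ is an inner edge at $v$, then $\alpha e$ is a ray at the other end of $e$.

Let $w$ assign a value in $\mathbb Z_+\cup\{\infty\}$ to each $T$-walk, the same value for both directions. For rays $\alpha,\beta$ at one node, write $w(\alpha,\beta)=w(\alpha\beta^{-1})$. Thus $w(\alpha e,\beta)=w(\alpha,\beta e)$ for rays at opposite ends of $e$. We call $(G,T,w)$ a *cost system* if, for all rays $\alpha,\beta$ at a node and all inner edges $e$ at that node,

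$$w(\alpha e,\beta e)\ge w(\alpha,\beta),\tag{1.1}$$

$$w(\alpha,\alpha)=\infty.\tag{1.2}$$

Condition (1.1) says that deleting a *spur* $ee^{-1}$ from a walk does not increase its cost.

Given capacities $c:VG\to\mathbb Z_+$, a *multiflow* is a nonnegative function $f$ of finite support on the finite-cost $T$-walks that puts load at most $c(v)$ on each node $v$. Every visit counts toward the load, including the two ends of a walk. We study the following problem:

(1.3) Given $p\in\mathbb Z_+$, find a multiflow $f$ maximizing the *profit* $\sum_W(p-w(W))f(W)$.

In the classical case, $w(W)$ is a sum of edge costs when the ends of $W$ are distinct, and is infinite otherwise. For large $p$ this is the minimum cost maximum free multiflow problem. With edge capacities, Karzanov (1979) proved that it has a half-integer optimal solution, and Goldberg and Karzanov (1997) gave combinatorial scaling algorithms. See Hirai (2015) for a later algorithm, and Pap (2007b) and Babenko and Karzanov (2012) for node capacities.

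We ask which properties of the cost are responsible for these results. The answer is the *four-point condition*, familiar from tree metrics (Buneman 1974) and valuated matroids of rank two (Dress and Wenzel 1992):

(1.4) For any rays $\alpha,\beta,\gamma,\delta$ at the same node, not necessarily distinct, the minimum of the following three sums is attained at least twice:
$$w(\alpha,\beta)+w(\gamma,\delta),\qquad w(\alpha,\gamma)+w(\beta,\delta),\qquad w(\alpha,\delta)+w(\beta,\gamma).$$

In words, two walks that meet can be cut at the meeting point and reconnected in another way at no extra total cost. We often use (1.4) in this form: if one sum is smaller than another, then the third equals the smaller one.

A *network over* $(G,T,w)$ consists of a graph $G'$ with terminals and node capacities, a homomorphism $\varphi:G'\to G$ taking terminals to terminals and inner nodes to inner nodes, nonnegative rational edge costs $a$, and a value $p$. A $T$-walk $W$ of $G'$ costs $w(\varphi W)+a(W)$. After clearing denominators this is again an instance of (1.3), and it inherits (1.4) from $w$.

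**THEOREM 1.** *Let $(G,T,w)$ be a cost system.*

*(i) If (1.4) holds, then (1.3) has a half-integer optimal solution in every network over $(G,T,w)$.*

*(ii) If (1.4) fails, then for every positive integer $k$ there is a network over $(G,T,w)$ with unit capacities in which $kf$ is not integral for any optimal $f$. Moreover, finding a best integer multiflow in networks over $(G,T,w)$ with unit capacities is NP-hard.*

**THEOREM 2.** *Let a cost system satisfying (1.4) be given by an oracle for $w$, together with one finite-cost $T$-walk through each inner node. Let $c$ and $p$ be written in binary. A half-integer optimal solution to (1.3), and an integer multiflow whose profit is maximum among integer multiflows, can be found deterministically in time polynomial in the input length and the length of the longest oracle answer.*

**REMARK 1.** The following cost systems satisfy (1.4). Nonnegative additive edge costs may be added to each.

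- *Three-path costs.* Take any cost system with $w(\alpha,\beta)\ge\min\{w(\alpha,\gamma),w(\gamma,\beta)\}$, a quantitative form of the 3-path condition of Thomassen (1990). This covers walks with distinct ends, nonzero walks in group-labelled graphs, and non-returning walks in permutation-labelled graphs. It also covers bottleneck costs, where a walk pays the lowest price among the edges that remain after its spurs are deleted.
- *Tree metric rewards.* A walk between distinct terminals costs a constant minus their distance in a tree.
- *Turn costs.* A walk pays for each pair of consecutive edges, where U-turns are forbidden and the table of turn costs at each node obeys (1.4). This covers bidirected graphs, and the rule that a walk must change class in a given partition of the edges at each node.
- *Matrix products.* Terminals carry vectors in $\mathbb Z^2$. Edges carry integer $2\times2$ matrices, possibly singular, with the adjugate used in the reverse direction. A ray $\alpha$ transports its terminal's vector to a vector $x_\alpha$, and $w(\alpha,\beta)$ is the exponent of a fixed prime in $\det(x_\alpha,x_\beta)$. Here (1.4) follows from the Plücker relation.

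**REMARK 2.** The walks supplied in Theorem 2 may pass through nodes of capacity zero. They are trivial to find in many explicit models, but an oracle algorithm needs some such information. Indeed, the function that is zero on one hidden simple $T$-walk and infinite elsewhere satisfies (1.1), (1.2) and (1.4).

**REMARK 3.** Theorems 1(i) and 2 also allow edge capacities. Subdivide an edge, put its capacity on the new node, and evaluate walks after contracting the new node into an inner end of the edge. If both ends are terminals, the only new finite-cost walk is the subdivided edge itself.

The closest earlier classifications concern costs that are additive apart from a term depending on the two ends. Karzanov (1987) showed that bounded denominators in minimum cost multiflows require a complete multipartite commodity graph. Hirai and Pap (2014) identified tree metrics, up to truncation, as the tractable rewards for edge-disjoint paths with edge costs.

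For the integer problem, Karzanov (1993) treated edge-disjoint paths of minimum cost. Yamaguchi (2016) reduced the node-disjoint case, and the nonzero case for certain groups, to weighted linear matroid parity, which was solved by Iwata and Kobayashi (2017). Without costs, Chudnovsky et al. (2006) and Pap (2007a) extended the theorem of Mader (1978) to labelled graphs, and Iwata, Yamaguchi and Yoshida (2018) found half-integer packings in a related model. Iwata and Yamaguchi (2022) found a single shortest nonzero path for any group. Our theorems assume no representation of $w$ by labels, trees or matrices. In this respect they are undirected counterparts of the abstract flows of Hoffman (1974) and the oracle algorithm of Martens and McCormick (2008).

As in Goldberg and Karzanov (1997), we replace each edge by two. Here the two copies are determined by a pair of rays, called a *frame*, and they give a weighted matching relaxation of the integer problem. We prove that some choice of frames makes the relaxation exact, and that such frames can be read off from optimal solutions with one loose end. Bounding a path packing by a matching problem goes back to Schrijver (2001) and Pap (2007a). Tightening a matching relaxation by changes of basis is the idea of combinatorial relaxation (Murota 1995). The rounding step for large capacities follows the approach of Pap (2007b).

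Section 2 constructs the double covering, and §3 proves the minimax relation. Sections 4 and 5 give the algorithm for unit capacities. Theorem 1(i) is proved in §6, Theorem 2 in §7, and Theorem 1(ii) in §8.

## 2. Double covering

In this section and the next, $w$ satisfies (1.1) and (1.4). In place of (1.2) we assume the following, which §4 shows how to arrange:

(2.1) Each inner node $v$ has a ray $\theta_v$ with $w(\theta_v,\theta_v)<\infty$.

We also allow extra edge costs $a:EG\to\mathbb R$ that are nonnegative on inner edges. A *linkage* is a set of node-disjoint simple $T$-walks, each with distinct ends, that covers $T$. Its cost is the sum of $w(P)+a(P)$ over its paths. We assume that a linkage of finite cost exists.

Fix a *reference end* $u$ of each inner edge $e=uv$. A *frame* of $e$ is an unordered pair $(\sigma,\tau)$ of rays at $u$ with $w(\sigma,\tau)<\infty$. A *framing* $\chi$ chooses a frame for every inner edge.

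The *double covering* $D^\chi$ has node set $VG$. Its edges are called *strands*, and the ends of strands are called *ports*. Each port at an inner node *shows* a ray at that node. The strands are as follows.

(2.2)
- (i) An inner edge $e=uv$ with frame $(\sigma,\tau)$ gives two strands, each of cost $a(e)-w(\sigma,\tau)$. One shows $\tau$ at $u$ and $\sigma e$ at $v$. The other shows $\sigma$ at $u$ and $\tau e$ at $v$.
- (ii) An edge $e$ from a terminal to an inner node gives one strand of cost $a(e)$, which shows the one-edge ray $e$.
- (iii) An edge $e$ between terminals gives one strand of cost $a(e)+w(e)$.

A *turn* is a pair of ports at an inner node. If they show $x$ and $y$, the turn costs $w(x,y)$. A *configuration* is a set of strands satisfying the *degree conditions*: one port at each terminal, and zero or two ports at each inner node. Its cost is the total cost of its strands and turns. Let $\mu(\chi)$ be the minimum cost of a configuration.

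If a configuration contains both strands of $e$, they form a component. By (1.1), the cost of this component is

$$2a(e)+w(\sigma e,\tau e)-w(\sigma,\tau)\ge 2a(e).\tag{2.3}$$

A *lift* of a walk chooses a strand for each edge traversal. Its cost includes the turns between consecutive strands.

**STATEMENT 2.1.** (i) Every $T$-walk $W$ has a lift of cost at most $w(W)+a(W)$. Hence $\mu(\chi)$ is at most the cost of any linkage.

(ii) If $\alpha,\zeta$ are rays at one node, then $\alpha$ has a lift, with last port showing some $k$, whose cost plus $w(k,\zeta)$ is at most $w(\alpha,\zeta)+a(\alpha)$.

**PROOF.** Let $e=uv$ have frame $(\sigma,\tau)$, and let $x,y$ be rays at $u,v$, respectively. By (1.4),
$$w(x,ye)\ge\min\{w(x,\tau)+w(\sigma e,y),\ w(x,\sigma)+w(\tau e,y)\}-w(\sigma,\tau).$$
So some strand of $e$, together with its turns against $x$ and $y$, costs at most $w(x,ye)+a(e)$. Apply this in order to the inner edges of $W$, or of $\alpha$. For one of $x,y$ take the ray shown by the preceding strand. For the other take the remainder of $W$, or of $\alpha\zeta^{-1}$, read backward. The inequalities telescope. □

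For a node set $U$, let $\kappa_U(X)$ be the cost of the strands of $X$ and of its turns outside $U$.

**STATEMENT 2.2.** Let $X$ and $Y$ satisfy the degree conditions outside $U$. The ports of $X\triangle Y$ can be paired at each node outside $U$ so that the following holds. The pairs split $X\triangle Y$ into closed trails and trails with both end ports in $U$. For each such trail $Q$, the sets $X\triangle Q$ and $Y\triangle Q$ satisfy the degree conditions outside $U$, and
$$\kappa_U(X\triangle Q)+\kappa_U(Y\triangle Q)\le\kappa_U(X)+\kappa_U(Y).$$

**PROOF.** At a node outside $U$, the set $X\triangle Y$ has zero, two or four ports. If it has two, pair them. Switching this pair interchanges the states of $X$ and $Y$ at the node.

If it has four, let $X$ show $x,x'$ and $Y$ show $y,y'$. By (1.4) we may name them so that $w(y,x')+w(x,y')\le w(x,x')+w(y,y')$. Pair $x$ with $y$ and $x'$ with $y'$. Switching one pair produces the turns on the left side, and switching both interchanges the states.

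The total cost of strands is unchanged in every case. □

Call a ray $x$ at $v$ *live* if $w(x,y)<\infty$ for some $y$. Strands showing a ray that is not live can be ignored. Let $\theta$ be any ray at $v$ with $w(\theta,\theta)<\infty$. Applying (1.4) to $x,y,\theta,\theta$ shows that $w(x,\theta)<\infty$ for every live $x$. For live rays put
$$d(x,y)=w(x,y)-w(x,\theta)-w(y,\theta).$$
Then (1.4) for $x,y,z,\theta$ reads

$$d(x,y)\ge\min\{d(x,z),d(z,y)\}.\tag{2.4}$$

Let $\Pi_v$ be the set of ports at $v$ that show live rays. By (2.4), each relation $d(x,y)\ge t$ is symmetric and transitive. Its classes, over all thresholds $t$, form a laminar family $\mathcal L_v$ on $\Pi_v$. Thus there are an integer $d_v$ and weights $\delta_S\in\mathbb Z_+\cup\{\infty\}$ such that, for all $x,y\in\Pi_v$, including $x=y$,

$$w(x,y)=w(x,\theta)+w(y,\theta)+d_v+\sum(\delta_S:\ x,y\in S\in\mathcal L_v).\tag{2.5}$$

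**STATEMENT 2.3.** Given the strand and turn costs and the values $w(x,\theta_v)$, a cheapest configuration can be found by one weighted matching computation of polynomial size.

**PROOF.** Take a $0,1$ variable for each strand, and add to its cost the terms $w(x,\theta_v)$ of its inner ports. For each $S\in\mathcal L_v$ take two $0,1$ variables of costs $0$ and $\delta_S$, omitting the second if $\delta_S=\infty$. Require their sum to equal the sum of the variables of the children of $S$, which are sets or ports.

At $v$, require the sum over the maximal sets and the remaining ports to be twice a $0,1$ variable of cost $d_v$. At a terminal, require the sum of the strand variables to be one.

By (2.5), this integer program finds a cheapest configuration. The absolute values in each column sum to at most two. Such $0,1$ programs reduce to weighted perfect matching (Edmonds and Johnson 1970; Schrijver 2003, Chapter 36). □

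## 3. Minimax relation

Fix a framing $\chi$ with $\mu=\mu(\chi)$, and an inner edge $e=uv$ with reference end $u$ and frame $(\sigma,\tau)$.

A *gap* is a set $X$ of strands, none belonging to $e$, that has one port at $u$, has one port at $v$, and satisfies the degree conditions elsewhere. Its *rays* $x,y$ are the ray shown at $u$, and the ray shown at $v$ extended by $e$. Both are rays at $u$. Put $g=a(e)+\kappa_{\{u,v\}}(X)$. Adding a strand of $e$ to $X$ gives a configuration of cost

$$g+w(x,\tau)+w(y,\sigma)-w(\sigma,\tau)\quad\text{or}\quad g+w(x,\sigma)+w(y,\tau)-w(\sigma,\tau).\tag{3.1}$$

By (2.3), a new frame of $e$ keeps the minimum at least $\mu$ provided that both values (3.1), computed with the new frame, are at least $\mu$ for every gap.

The next two statements are symmetric in the two rays of a gap. Their proofs remain valid if the costs of strands of other edges are altered.

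**STATEMENT 3.1.** Any gaps $X,X'$, with data $g,x,y$ and $g',x',y'$, satisfy

$$g+w(x,y)\ge\mu,\tag{3.2}$$

$$g+g'+\max\{w(x,y')+w(x',y),\ w(x,x')+w(y,y')\}\ge2\mu.\tag{3.3}$$

**PROOF.** By (1.4), one of the values (3.1) is at most $g+w(x,y)$. This gives (3.2).

Let $x,x'$ come from the ports at $u$. If the gaps share their port at $u$ or at $v$, then (3.3) follows from (3.2). Otherwise apply Statement 2.2 with $U=\{u,v\}$, and switch the trail starting at the port of $X$ at $u$.

If this trail ends at $u$, we obtain gaps with rays $x',y$ and $x,y'$, and we apply (3.2) to both. If it ends at $v$, we obtain two configurations. Between them they have one turn at $u$, of cost $w(x,x')$, and one turn at $v$, of cost at most $w(y,y')$ by (1.1). Since $a(e)\ge0$, (3.3) follows. □

**STATEMENT 3.2.** Suppose that a gap satisfies $g+w(x,\tau)+w(y,\sigma)-w(\sigma,\tau)=\mu$. Then replacing the frame of $e$ by $(x,\tau)$ does not decrease the minimum cost.

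We call this replacement a *pivot*.

**PROOF.** Suppose that a gap $X'$ gives a value below $\mu$ for the new frame. Name its rays so that
$$g'+w(x',x)+w(y',\tau)-w(x,\tau)<\mu\le g'+w(x',y').$$
By (1.4), $w(x',x)+w(y',\tau)=w(y',x)+w(x',\tau)$, and these sums are finite. Hence, for both orderings $(z,\bar z)$ of $x',y'$,

$$g'+w(z,x)+w(\bar z,\tau)-w(x,\tau)<\mu\le g'+w(z,\sigma)+w(\bar z,\tau)-w(\sigma,\tau).\tag{3.4}$$

So $w(z,x)+w(\sigma,\tau)<w(z,\sigma)+w(x,\tau)$, and (1.4) gives

$$w(x,\sigma)+w(z,\tau)<w(z,\sigma)+w(x,\tau).\tag{3.5}$$

We claim that

$$w(z,y)+w(\sigma,\tau)\le w(y,\sigma)+w(z,\tau).\tag{3.6}$$

If not, (1.4) gives $w(z,\sigma)+w(y,\tau)=w(y,\sigma)+w(z,\tau)<\infty$. Adding $w(y,\tau)$ to both sides of (3.5) then yields $w(x,\sigma)+w(y,\tau)<w(x,\tau)+w(y,\sigma)$. This makes the second value in (3.1) smaller than $\mu$, which is impossible.

Now (3.6) for $\bar z$ and the first inequality in (3.4) give
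$$g+g'+w(z,x)+w(\bar z,y)<g+\mu+w(x,\tau)+w(y,\sigma)-w(\sigma,\tau)=2\mu.$$
This holds for both orderings, contrary to (3.3). □

**THEOREM 3.3.** *Under the assumptions of §2, the minimum cost of a linkage equals $\max_\chi\mu(\chi)$.*

**PROOF.** All finite costs of linkages and configurations lie in a fixed finite union of cosets of $\mathbb Z$. Since $\mu(\chi)$ is bounded above by Statement 2.1, the maximum is attained. By the same discreteness, it suffices to prove the theorem after a sufficiently small perturbation of $a$. So assume that $a$ is positive on inner edges and that distinct edge sets have distinct $a$-values modulo one.

Let $\mu^*$ be the maximum, and call a framing *best* if it attains $\mu^*$. By (2.3), a cheapest configuration uses at most one strand of each edge, so its cost determines its edge set. Thus all cheapest configurations of all best framings have the same edge set $E^*$. This set consists of a linkage and possibly some cycles.

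*Alignment.* Let $e_1,\dots,e_k$ be consecutive edges in a component of $E^*$, with $e_2,\dots,e_k$ inner. Suppose that the strand used on $e_1$ is fixed and shows $\rho_1$ at its forward end. Put $\rho_i=\rho_{i-1}e_i$. Call $e_i$ *aligned* if its frame is $(x,\tau)$, where $x$ is whichever of $\rho_{i-1},\rho_i$ lies at its reference end.

An aligned edge has a *forward strand*, which shows $\rho_i$ at its forward end. Its turn against $\rho_{i-1}$ costs $w(x,\tau)$, which cancels the term $-w(x,\tau)$ in its own cost. If the preceding strand shows $\rho_{i-1}$, the forward strand is at least as cheap a choice as the other one. This follows from (3.1), because (1.4) gives $w(x,x)+w(y,\tau)\ge w(x,y)+w(x,\tau)$.

Consequently, if $e_2,\dots,e_{i-1}$ are aligned, some cheapest configuration uses their forward strands. A pivot then aligns $e_i$, and the framing remains best. In this way we can align $e_2,\dots,e_k$ in turn.

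*There are no cycles.* Suppose that $C=(e_1,\dots,e_k)$ is a cycle in $E^*$. Among best framings choose one minimizing $w(\sigma,\tau)$ for the frame $(\sigma,\tau)$ of $e_1$, and keep this frame fixed. Add $\varepsilon>0$ to the cost of one strand of $e_1$, where $\varepsilon$ is less than the difference between any two distinct possible costs.

Consider the framings, with this frame of $e_1$, that maximize the modified minimum. The maximum is $\mu^*$ or $\mu^*+\varepsilon$. These framings are best for the original costs. Their cheapest configurations for the modified costs have original cost $\mu^*$, and all use the same strand of $e_1$. Pivots on $e_2,\dots,e_k$ stay within this family, so we can align these edges.

Return to the original costs. We have a best framing and a cheapest configuration in which the cycle costs $a(C)+w(x,\tau)-w(\sigma,\tau)$. Here $x$ is the ray arriving from $e_k$, taken at the reference end of $e_1$, and $\tau$ is the member of the frame that faces it. Deleting the cycle leaves a configuration, so this cost is at most zero. Hence $w(x,\tau)<w(\sigma,\tau)$. A pivot on $e_1$ now contradicts the choice of its frame.

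So $E^*$ is a linkage. The first edge of each of its paths has only one strand, and we can align all inner edges of all the paths. With forward strands, the cost of each path $P$ telescopes to $w(P)+a(P)$. Thus $E^*$ is a linkage of cost $\mu^*$. □

## 4. Canonical frames

The preceding proof gives no polynomial bound on the number of pivots. We now describe a best framing explicitly.

Let $w$ satisfy (1.1) and (1.4) on $G$. For each inner node $v$, suppose we have a set $R_v$ of two rays at $v$ that together form a finite-cost walk. Suppose also that some edges between terminals, called *links*, contain a linkage of finite cost.

Form $G^+$ by adding terminals $r,q$ and the following edges:

- an edge $rq$, with $w(rq)=0$;
- for each inner node $v$, an edge $rv$ that *stands for* $R_v$;
- for each inner edge $e=uv$ with reference end $u$, an edge $qu$ that stands for $R_u$ and an edge $qv$ that stands for $\{\rho e:\rho\in R_u\}$.

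The last two edges have *type* $e$, and $rq$ has type $0$. The type of a linkage or configuration is the type of its edge at $q$.

To evaluate a walk that begins or ends with a new edge, substitute a ray for which that edge stands, and take the minimum over all substitutions. Conditions (1.1) and (1.4) persist: apply them to substitutions attaining the value to be bounded below. The one-edge rays $rv$ give (2.1).

Let $H$ be a spanning subgraph of $G^+$ containing all links and all new edges. Let $a\ge0$, with $a=0$ on the edges at $q$. For each type $i$, choose a cheapest linkage $K_i$ of type $i$ in $H$, and let $N_i$ be its cost. This cost is finite, as the links together with $rq$ or $ruq$ show.

We choose $K_e$ so that it avoids $e$. This is possible because, if $K_e$ uses $e$, then $e$ immediately precedes its edge at $q$. Replacing these two edges by the other edge of type $e$ saves at least $a(e)$, by (1.1).

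For an inner edge $e=uv$ of $H$, let $\tau_e$ be the one-edge ray $qu$ of type $e$. Take the path of $K_e$ that ends at $q$ and delete its last edge. If the resulting ray ends at $v$, extend it by $e$. Call this ray $\sigma_e$. The $w$-cost of the path is $w(\sigma_e,\tau_e)$, so $(\sigma_e,\tau_e)$ is a frame. These frames form the *canonical framing*.

**STATEMENT 4.1.** In the canonical framing of $H$, every configuration of type $i$ costs at least $N_i$.

**PROOF.** Subtract $N_i$ from the costs of the edges of type $i$. The cheapest linkage now costs zero, so Theorem 3.3 gives a framing with $\mu=0$. We show that replacing the frame of one edge $e=uv$ by $(\sigma,\tau)=(\sigma_e,\tau_e)$ preserves $\mu=0$. The statement follows by treating the edges one at a time.

Define $d$ at $u$ using $\theta=\tau$. For a gap $X$ put $b(X)=g+w(x,\tau)+w(y,\tau)$. Only gaps with finite $b$ matter. For the new frame, the values (3.1) are $b+d(y,\sigma)$ and $b+d(x,\sigma)$. Define the *ball*
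$$B(X)=\{z\text{ live at }u:\ b(X)+d(x,z)\ge0\}.$$
By (3.2) and (2.4), it contains $x$ and $y$, and is unchanged if $y$ is used in place of $x$. We must show that $\sigma$ lies in every ball.

Any two balls meet. Otherwise all four values of $d$ between a ray of $X$ and a ray of $X'$ would be smaller than both $-b(X)$ and $-b(X')$, contrary to (3.3). By (2.4), the ball of a gap with least $b$ is therefore contained in every other ball. Let $X$ be such a gap, put $b=b(X)$, and suppose that $\sigma\notin B(X)$.

Let $t\in\{u,v\}$ be the neighbour of $q$ in $K_e$, and let $t'$ be the other end of $e$. Let $h$ and $h'$ be the strands of type $e$ from $q$ to $t$ and $t'$. Each costs $-N_e$. Name the rays of $X$ so that $x$ comes from its port at $t$.

Lift $K_e$, without its edge at $q$, to the present framing by Statement 2.1. In part (ii) use $\zeta=x$ if $t=u$, and $\zeta=xe$ if $t=v$. We obtain a set $Y$ of strands that avoids $e$, has no port at $q$, and has one port at $t$. Let $k$ be the ray of this port, extended by $e$ if $t=v$. Writing $\kappa$ for cost without a turn at $t$, we have
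$$\kappa(Y)+w(k,x)\le N_e-w(\sigma,\tau)+w(\sigma,x).$$
The configuration $Y+h$ has cost $\eta=\kappa(Y)+w(k,\tau)-N_e\ge0$. The displayed inequality says that $\eta+d(k,x)\le d(\sigma,x)$. Therefore

$$b+\eta+d(k,x)<0.\tag{4.1}$$

In particular, $X$ and $Y$ have different ports at $t$, since $x\in B(X)$.

Form $X^+$ by adding to $X$ a copy of $h'$ that joins $t'$ to a new node $q'$. Then

$$\kappa(X^+)+\kappa(Y)=b+\eta-a(e)-w(x,\tau)-w(k,\tau).\tag{4.2}$$

Apply Statement 2.2 with $U=\{t,q,q'\}$. Switch the trail starting at the port of $Y$ at $t$, which turns $X^+,Y$ into $X'',Y''$. There are two cases.

*Case 1. The trail ends at $t$.* Then $Y''+h$ is a configuration, so $\kappa(Y'')+w(x,\tau)-N_e\ge0$. Deleting the copy of $h'$ from $X''$ leaves a gap, one of whose rays is $k$. By (4.2), its value of $b$ is
$$a(e)+\kappa(X'')+N_e+w(k,\tau)\le b+\eta.$$
Its ball contains $B(X)$, and hence contains $x$. So $b+\eta+d(k,x)\ge0$, contrary to (4.1).

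*Case 2. The trail ends at $q$ or $q'$.* Then $X''$ has both ports at $t$, and $Y''$ has none. Each set has exactly one port in $\{q,q'\}$. Identifying $q'$ with $q$ makes both sets configurations. The turn at $t$ costs at most $w(k,x)$, by (1.1). By (4.2) and (4.1), the two configurations have negative total cost, contrary to $\mu=0$. □

## 5. Algorithm for unit capacities

We find a linkage of minimum $w$-cost within a prescribed set of edges of $G$ that contains the links.

Number the edges of $G^+$ that are not at $q$, and give the $j$th one the extra cost $a=2^{-j}$. These costs sum to less than one, so a cheapest perturbed linkage is also cheapest for $w$. Moreover, the type and the cost of a configuration with no doubled edge determine its edge set. The cost modulo one determines the edges not at $q$, and parity then determines the edge at $q$.

Start with $H$ consisting of the links and the new edges. Each $K_i$ is then a cheapest perfect matching of links together with $rq$, $ruq$ or $rvq$. Insert the other prescribed edges one at a time. After inserting an edge $z$, repeat the following round.

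(5.1)
- (i) Form the frames $(\sigma_e,\tau_e)$ from the stored linkages $K_e$.
- (ii) For each type $i$, find a cheapest configuration of type $i$ by Statement 2.3. If its edge set is a linkage, record its *saving*, the cost of $K_i$ minus the cost of that linkage.
- (iii) If no saving is positive, finish the insertion. Otherwise take a type $i$ with the largest saving and replace $K_i$ by the linkage found.

**STATEMENT 5.1.** During one insertion each $K_i$ is replaced at most once. At the end, every $K_i$ is a cheapest linkage of its type.

**PROOF.** We maintain that there is a surcharge $\lambda\ge0$ on $z$ under which all stored linkages are cheapest. Initially any large $\lambda$ will do. Since $a$ is positive on inner edges, this invariant also ensures that $K_e$ avoids $e$.

Take the least such $\lambda$. If $\lambda=0$, no saving is positive and we are done. Suppose that $\lambda>0$. By minimality, some $K_i$ avoids $z$ and ties, under the surcharge, with a linkage $K'$ of type $i$ that contains $z$. Without the surcharge, $K'$ saves exactly $\lambda$.

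Statement 4.1 applies under the surcharge, with the frames formed in (i). Hence, without the surcharge, a configuration of type $i$ with no doubled edge costs at least the cost of $K_i$ minus $\lambda$. By (2.3) and Statement 2.1, the configuration found in (ii) has no doubled edge and costs exactly as much as $K'$. It therefore has the edge set of $K'$, and a saving of $\lambda$ is recorded.

Since the stored linkages are cheapest under the surcharge, no saving exceeds $\lambda$. A saving of $\lambda$ is possible only if the new linkage contains $z$, the old one does not, and the two tie under the surcharge. Thus the replacement preserves the invariant, and the same type is never replaced again. □

At the end, $K_0$ without $rq$ is the required linkage. The algorithm uses $O(m^3)$ weighted matching computations. Every oracle query consists of a bounded number of simple paths and supplied rays, so it has polynomial length.

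## 6. Half-integrality

Return to a cost system satisfying (1.4), with capacities $c$. Delete the inner nodes that lie on no finite-cost walk. Let $\nu(c)$ be the maximum profit of an integer multiflow.

Let $\chi$ frame the inner edges of $G$ by rays of $G^+$, and consider the strands of the edges of $G$, with $a=0$. A *plan* assigns nonnegative multiplicities to finite-cost strands and turns, where a turn may now use one port twice. It must satisfy three conditions:

- each port at an inner node occurs in turns as often as its strand is used;
- there are at most $c(v)$ turns at an inner node $v$;
- there are at most $c(s)$ ports at a terminal $s$.

Its profit is $p/2$ times the number of ports at terminals, minus the cost of its strands and turns. By Statement 2.1, every multiflow lifts to a plan of at least the same profit, and an integer multiflow lifts to an integer plan.

**STATEMENT 6.1.** For every $c$ there is a framing for which the maximum profit of an integer plan is $\nu(c)$.

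**PROOF.** Form $G_c$ by replacing each node $v$ with $\max\{c(v),1\}$ copies. Replace each edge $uv$ with two parallel edges between every copy of $u$ and every copy of $v$. Evaluate walks by projecting them to $G$. Add a dummy terminal if the number of terminals is odd, and join every two terminals by a link of cost $p$. The prescribed edges are the links and the copies of edges whose ends both have positive capacity.

Integer multiflows of $G$ correspond to linkages on the prescribed edges, with unused terminals paired by links. The cost of the linkage is a constant minus the profit of the multiflow.

Choose reference ends and the sets $R_v$ in $G_c$ as lifts of those in $G$. Permuting the copies of a node, or two parallel copies of an edge, then preserves all costs in $G_c^+$. So we may choose the linkages $K_e$ for the copies of one edge to be images of each other. Their canonical frames project to a single frame of that edge of $G$. Edges at nodes of capacity zero may be framed arbitrarily.

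An integer plan for this framing gives a configuration of type $0$. To see this, put its turns and terminal ports on distinct node copies, join the ports by strands, and pair the unused terminals by links. Two parallel edges suffice because all degrees are at most two. By Statement 4.1, the plan has profit at most $\nu(c)$. The reverse inequality follows by lifting. □

**STATEMENT 6.2.** If all capacities are even, no multiflow has profit greater than $\nu(c)$.

**PROOF.** Take the framing of Statement 6.1. It suffices to show that some optimal plan is integral.

Let $\xi$ be the vector of strand multiplicities of a plan. Write $\xi(S)$ for its sum over a set $S$ of ports, and put $N_v=\xi(\Pi_v)/2$, the number of turns at $v$. At least $\xi(S)-N_v$ turns have both ports in $S$. By (2.5), the turns at $v$ cost at least

$$\sum_{x\in\Pi_v}\xi(x)w(x,\theta_v)+d_vN_v+\sum_{S\in\mathcal L_v}\delta_S\max\{0,\xi(S)-N_v\},\tag{6.1}$$

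where $\infty\cdot0=0$. If $\xi$ and $N_v$ are integral, this bound is attained. Indeed, list the $2N_v$ port occurrences so that every $S\in\mathcal L_v$ is an interval, and pair the $j$th with the $(j+N_v)$th.

Now maximize the profit over $\xi\ge0$ subject to the capacities, using (6.1) for the turn costs. An infinite $\delta_S$ acts as the constraint $\xi(S)\le N_v$. The hyperplanes $\xi(S)=N_v$ cut the feasible polytope into cells on which the objective is affine. So the maximum is attained at a vertex $\xi$ of a cell. Discard the variables that are zero.

At an inner node with $N_v>0$, two sets with $\xi(S)=N_v$ are nested or disjoint. On the remaining ports they are therefore equal or complementary, and they give just one equation, $\xi(S)-\xi(\Pi_v-S)=0$. If the capacity equation $\xi(\Pi_v)=2c(v)$ also holds, replace these two equations by $\xi(S)=c(v)$ and $\xi(\Pi_v-S)=c(v)$.

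Together with the tight terminal capacities, this gives a system determining $\xi$. Its right sides are even. Each port occurs in at most one equation, so each column has at most two nonzero entries, and these are $\pm1$.

Choose a nonsingular square subsystem, and view its columns as edges or half-edges on the set of equations. Each component is a tree with one additional half-edge or edge. In the first case its determinant is $\pm1$ and its variables are even. In the second its determinant is $\pm2$ and its variables are integers.

It remains to check that each $N_v$ is an integer. If $v$ contributes an equation, then $N_v$ equals $\xi(S)$ or $c(v)$. Otherwise all variables at $v$ are half-edges, so they are even. Thus $\xi$ extends to an optimal integer plan. □

Apply Statement 6.2 to $2c$ and halve a best integer multiflow. This proves Theorem 1(i).

## 7. Capacity scaling algorithm

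The algorithm of §5, applied to $G_c$, is polynomial when the capacities are written in unary. To scale capacities we need two more facts: walks can be kept short, and one extra unit of capacity changes an optimal solution only slightly.

**STATEMENT 7.1.** Let $W=\alpha C_1C_2C_3\beta^{-1}$ be a finite-cost $T$-walk, where $C_1,C_2,C_3$ are closed walks at an inner node. Then there is a walk of cost at most $w(W)$ that consists of $\alpha$, at most two distinct $C_i$ in some order and directions, and $\beta^{-1}$.

**PROOF.** We first show that, for all rays $\alpha,\beta$ at a node and every closed walk $C$ at that node avoiding $T$,

$$w(\alpha C,\beta)\ge\min\{w(\alpha C^{-1},\beta),\ w(\alpha,\beta)\}.\tag{7.1}$$

Take a counterexample with least left side, and put $t_j=w(\alpha C^j,\beta)$. Then $t_1<t_0$ and $t_1<t_{-1}$. By (1.4) and (1.1),
$$w(\alpha C,\alpha)+w(\beta,\beta C)\ge\min\{t_1+t_{-1},\,2t_0\}>2t_1.$$
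The three sums for the rays $\alpha C,\alpha,\beta,\beta C^{-1}$ are the left side of this display, $2t_1$, and $t_2+t_0$. Hence $t_2+t_0=2t_1$, and so $t_2<t_1$. Also $w(\alpha CC^{-1},\beta)\ge t_0>t_2$. Thus replacing $\alpha$ by $\alpha C$ gives a smaller counterexample. This proves (7.1).

Now suppose that the statement fails. For a word $F$ in the $C_i^{\pm1}$, write $[F]=w(\alpha F,\beta)$. Let $\omega$ be the least value of $[F]$ over the arrangements that use each of the three closed walks once. All arrangements of at most two of them cost more than $\omega$. By (7.1), reversing a block in an arrangement of cost $\omega$ preserves its cost. Block reversals generate all orders and directions, so every arrangement of all three costs $\omega$.

For $\{i,j,k\}=\{1,2,3\}$ with $j<k$, put $x_i=\alpha C_i$ and $y_i=\beta(C_jC_k)^{-1}$. Then $w(x_i,y_i)=\omega$. By (7.1) and (1.1),
$$w(x_j,y_i)=[C_jC_jC_k]\ge\min\{[C_k],[C_jC_k]\}>\omega,$$
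$$w(x_k,y_i)=[C_kC_jC_k]\ge\min\{[C_j^{-1}],[C_k]\}>\omega.$$
Applying (1.4) to $x_i,y_i,x_j,y_j$ shows that $w(x_i,x_j)$ is finite whenever $i\ne j$. Renumber so that $w(x_2,x_3)$ is the least of these three values. Then $w(x_1,y_1)+w(x_2,x_3)$ is smaller than both other sums for $x_1,y_1,x_2,x_3$, contrary to (1.4). □

Repeated use of Statement 7.1 makes a walk *short*, meaning that it visits each node at most three times. This increases neither its cost nor its load, and each step takes a constant number of oracle calls.

From now on, record each unused unit of capacity at $v$ as a *trivial walk* at $v$, of profit zero. The load of a multiflow then equals $c$, and every part of an optimal integer multiflow is optimal for its own load. Put $L=16m+1$.

**STATEMENT 7.2.** Let $f$ be an optimal integer multiflow for $c$, and let $\mathbf 1_v$ be the unit vector of a node $v$. Some optimal integer multiflow $f'$ for $c+\mathbf 1_v$ satisfies $f'(W)\ge f(W)-L$ for all walks $W$, including the trivial ones.

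**PROOF.** Let $f_0=\min\{f,L\}$ have load $c_0$, and put $\lambda=\nu(c_0+\mathbf 1_v)-\nu(c_0)$. Replacing $f_0$ within $f$ by an optimum for $c_0+\mathbf 1_v$ gains $\lambda$. So it suffices to prove that $\nu(c+\mathbf 1_v)\le\nu(c)+\lambda$.

Add a twin of $v$ with capacity one, and charge $\lambda$ for each visit to it. This preserves (1.1), (1.2) and (1.4). With capacities $c_0$ on the old nodes, $f_0$ is optimal in the enlarged graph. Take a framing for this instance from Statement 6.1.

Lift the walks of $f$ by Statement 2.1, lifting equal walks in the same way. The resulting plan $X_0$ for $f_0$ is optimal, so every lift has exactly the profit of its walk. Hence the plan $X$ for $f$ has profit $\nu(c)$.

We claim that $X$ is an optimal integer plan when the old nodes have capacities $c$. This implies the required bound, because an integer multiflow for $c+\mathbf 1_v$ can be routed in the enlarged graph at an extra cost of at most $\lambda$.

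Suppose that a better plan exists. Realize plans on node copies as in §6, allowing any number of parallel strands and leaving unused terminal copies isolated. Include the rewards $p/2$ in the strand costs. Choose a realization of $X$ and a realization $Y$ of a better plan so that $|X\triangle Y|$ is minimum.

Apply Statement 2.2, with $U$ the set of terminal copies that are not used by both. If a trail $Q$ were a proper part of $X\triangle Y$, then $X\triangle Q$ or $Y\triangle Q$ would be better than $X$ and closer to it. So $X\triangle Y$ is one trail.

Suppose this trail traverses two copies of the same strand in the same direction, both in $X$ or both in $Y$. Interchange their heads, using new parallel strands. This changes neither the plans nor $|X\triangle Y|$, but the inherited pairing of ports now gives two trails. We have just excluded this.

The enlarged graph has at most $2m$ edges and hence at most $4m$ strands. So the trail has at most $16m$ strands and meets at most $L$ node copies. Thus $X$ is improved by changing the states of at most $L$ copies, where a state is a turn, a terminal port, or being unused.

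For each state at each node, the number of copies in that state in $X_0$ is at least the smaller of $L$ and the number in $X$. The same change of multiplicities is therefore feasible for $X_0$ and improves it. This is a contradiction. □

**PROOF OF THEOREM 2.** Define $c^0=c$ and $c^{i+1}=2\lfloor c^i/4\rfloor$. The sequence reaches zero after $O(\log(2+\max c))$ steps. Each $c^{i+1}$ is even, and $0\le c^i-2c^{i+1}\le3$.

Starting from zero, we transform an optimal integer multiflow $f$ for $c^{i+1}$, on short walks, into one for $c^i$.

1. By Statement 6.2, $2f$ is optimal among all multiflows for $2c^{i+1}$. Using Gaussian elimination as in Carathéodory's theorem, find a multiflow $\tilde f$ of the same load and profit that is supported on at most $n$ of its walks, trivial ones included.
2. The integer multiflow $\lfloor\tilde f\rfloor$ is optimal for its own load, since otherwise $\tilde f$ could be improved. This load falls short of $c^i$ by at most $\Delta=3n^2+3n$ units in total.
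3. By at most $\Delta$ applications of Statement 7.2, some optimal integer multiflow for $c^i$ contains $f_1=\max\{0,\lfloor\tilde f\rfloor-\Delta L\}$. Fix $f_1$. The remaining capacities sum to at most $\Delta+3n^2\Delta L$.
4. Solve the remaining problem by applying §5 to the graph constructed in Statement 6.1. Add $f_1$, and shorten the walks by Statement 7.1.

Each iteration takes polynomial time, and the number and lengths of the walks stay polynomially bounded. The last iteration gives a best integer multiflow for $c$. Running the algorithm for $2c$ and halving gives a half-integer optimal solution to (1.3), by Statement 6.2. □

## 8. Necessity of the four-point condition

We prove Theorem 1(ii). Suppose that rays $\alpha_1,\dots,\alpha_4$ at one node violate (1.4). Put $w_{ij}=w(\alpha_i,\alpha_j)$, and number the rays so that $s=w_{12}+w_{34}$ is smaller than both other sums. There are rationals $y_i$ with

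$$y_1+y_2=w_{12},\qquad y_3+y_4=w_{34},\qquad y_i+y_j<w_{ij}\quad(i\le2<j).\tag{8.1}$$

Indeed, the two equations leave $y_1+y_3$ and $y_1+y_4$ free. Choose the first in the interval $(s-w_{24},w_{13})$ and the second in $(s-w_{23},w_{14})$.

A *leg of kind $i$* is a simple path mapped onto $\alpha_i$. It starts at a terminal of kind $i$. A *route* of kind $12$ or $34$ consists of two legs of these kinds joined at their last node, the *centre*. A *cross* consists of one route of each kind, with their centres identified. Our networks are unions of crosses and uncrossed routes that share only terminals, and all capacities are one.

For each such piece choose $\pi\in\{1,2\}$, and put the additive cost $(p-\pi)/2-y_i$ on the first edge of its leg of kind $i$. These costs are nonnegative when $p$ is large. By (8.1), each route of the piece has profit $\pi$, and every other path between two of its terminals has smaller profit or infinite cost.

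Every $T$-walk lies in one piece, which is a tree. Deleting spurs reduces it to a path between two terminals or to a walk of infinite cost, by (1.2). This increases neither cost nor load, and preserves the integrality of $kf$. So we need only consider multiflows on paths.

*Unbounded denominators.* Let $\ell=k+1$. Join two terminals by $\ell$ routes of kind $12$. Arrange $2\ell$ routes of kind $34$ in a cycle on $2\ell$ further terminals. Let every second route of the cycle cross its own route of kind $12$. Take $\pi=2$ for crosses and $\pi=1$ for uncrossed routes.

Give each terminal the price $1/2$ and each centre of a cross the price $1$. The profit of a path is at most the sum of the prices on it, with equality only for routes. So the total profit is at most $2\ell+1$. This bound is attained by sending $1-1/\ell$ along each crossed route of the cycle and $1/\ell$ along every other route.

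An optimal multiflow must therefore use only routes, and must saturate all terminals and all centres of crosses. Saturation around the cycle forces its crossed routes to carry equal flows. Saturation of the centres then forces the $\ell$ routes of kind $12$ to carry equal flows. Each carries $1/\ell$, which is not a multiple of $1/k$.

*NP-hardness.* Take an instance of 3-SAT, and put $\pi=1$ throughout. For each variable, take a sufficiently long even cycle of routes of kind $12$, marked alternately *true* and *false*. For each clause, take two terminals joined by one route of kind $34$ for each of its literals. The route of a literal crosses its own route in the cycle of its variable, marked with the value that falsifies the literal.

An integer multiflow has profit equal to half the number of terminals exactly when it consists of disjoint routes covering all terminals, and no larger profit is possible. Covering a variable's cycle selects all its true routes or all its false routes. A clause can then be covered exactly when one of its literals is true. So this profit is attainable if and only if the formula is satisfiable. This completes the proof of Theorem 1. □

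## References

Babenko, M. A., A. V. Karzanov (2012). Min-cost multiflows in node-capacitated undirected networks. *J. Combin. Optim.* **24** 202–228.

Buneman, P. (1974). A note on the metric properties of trees. *J. Combin. Theory Ser. B* **17** 48–50.

Chudnovsky, M., J. Geelen, B. Gerards, L. Goddyn, M. Lohman, P. Seymour (2006). Packing non-zero A-paths in group-labelled graphs. *Combinatorica* **26** 521–532.

Dress, A. W. M., W. Wenzel (1992). Valuated matroids. *Adv. Math.* **93** 214–250.

Edmonds, J., E. L. Johnson (1970). Matching: A well-solved class of integer linear programs. *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 89–92.

Goldberg, A. V., A. V. Karzanov (1997). Scaling methods for finding a maximum free multiflow of minimum cost. *Math. Oper. Res.* **22** 90–109.

Hirai, H. (2015). L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem. *Discrete Optim.* **18** 1–37.

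Hirai, H., G. Pap (2014). Tree metrics and edge-disjoint S-paths. *Math. Programming* **147** 81–123.

Hoffman, A. J. (1974). A generalization of max flow–min cut. *Math. Programming* **6** 352–359.

Iwata, S., Y. Kobayashi (2017). A weighted linear matroid parity algorithm. *Proc. 49th STOC*, 264–276. Full version: arXiv:1905.13371.

Iwata, Y., Y. Yamaguchi (2022). Finding a shortest non-zero path in group-labeled graphs. *Combinatorica* **42**. arXiv:1906.04062.

Iwata, Y., Y. Yamaguchi, Y. Yoshida (2018). 0/1/all CSPs, half-integral A-path packing, and linear-time FPT algorithms. *Proc. 59th FOCS*, 462–473.

Karzanov, A. V. (1979). A minimum cost maximum multiflow problem. *Combinatorial Methods for Flow Problems*, Inst. for System Studies, Moscow, 138–156 (Russian).

Karzanov, A. V. (1987). Unbounded fractionality in the maximum and minimum-cost multicommodity flow problems (Russian). English translation in *Amer. Math. Soc. Transl. Ser. 2* **158** (1994) 71–80.

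Karzanov, A. V. (1993). *Edge-disjoint T-paths of minimum total cost*. Technical Report STAN-CS-92-1465, Stanford University.

Mader, W. (1978). Über die Maximalzahl kreuzungsfreier H-Wege. *Arch. Math.* **31** 387–402.

Martens, M., S. T. McCormick (2008). A polynomial algorithm for weighted abstract flow. *Proc. 13th IPCO*, 97–111.

Murota, K. (1995). Computing the degree of determinants via combinatorial relaxation. *SIAM J. Comput.* **24** 765–796.

Pap, G. (2007a). Packing non-returning A-paths. *Combinatorica* **27** 247–251.

Pap, G. (2007b). Some new results on node-capacitated packing of A-paths. *Proc. 39th STOC*, 599–604.

Schrijver, A. (2001). A short proof of Mader's S-paths theorem. *J. Combin. Theory Ser. B* **82** 319–321.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.

Thomassen, C. (1990). Embeddings of graphs with no short noncontractible cycles. *J. Combin. Theory Ser. B* **48** 155–177.

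Yamaguchi, Y. (2016). Shortest disjoint S-paths via weighted linear matroid parity. *Proc. 27th ISAAC*, LIPIcs **64**, 63:1–63:13.
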